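# Exact Thresholds for Strict Monotonicity in Competitive Newsvendor Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Strict monotonicity of the payoff gradient is a standard route to convergence guarantees for equilibrium learning. For newsvendor competition with stockout spillovers, Köck, Pieroth and Bichler (2026) proved it for two vendors with independent uniform demand and perfect substitution. We give a sufficient condition for any number $n$ of vendors, any single-round substitution matrix, and heterogeneous prices. Demands may be correlated. Their joint density must be positive below capacity, have bounded marginals on the action sets, and grow by at most a factor $R$ when one demand increases from a feasible stock level.

The condition yields exact thresholds. With a common price $s$, salvage value $q$ and shortage penalty $p$, and spillover fractions at most $a$, all such games are strictly monotone if and only if $p/(s-q)$ is at least $aR/4-1$ for $n=2$, or $aR(n-1)/4$ for $n\ge3$. For independent demands and $n\ge3$, the factor $n-1$ is replaced by a cube-slicing constant $C_{n-1}\sim\sqrt{6n/\pi}$. For independent uniform demands, the exact threshold over all $n$ is $a/2$. We also obtain a sharp condition for duopolies with independent log-concave demand, after dominated understocking is removed.

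## 1. Introduction

Firms increasingly leave stocking decisions to learning algorithms. When customers who find an empty shelf turn to a rival, each algorithm changes the demand that the others observe. Whether the resulting process settles down depends on the geometry of the game. If the payoff gradient is Lipschitz and strictly monotone, there is one equilibrium, and first-order methods such as the extragradient algorithm find it.

Köck, Pieroth and Bichler (2026) discovered this structure in the competitive newsvendor game. Their Theorem 6.1 treats two vendors with common prices, perfect substitution, and independent demands that are uniform on $[0,1]$. Its proof rests on polynomial identities specific to that setting. It leaves open whether monotonicity survives a third vendor, correlated demand, or the Gaussian demand used in their experiments.

We identify two quantities that govern the answer. One is how far the demand density can rise. The other is whether some vendor receives spillover from one rival and passes spillover to a different one. Our contribution has three parts.

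First, we prove strict monotonicity for $n$ vendors under one explicit inequality per vendor, assuming a regular demand density with bounded rise (Theorem 4.1). For a duopoly with common prices, it is enough that the density never rises by more than a factor of four. This contains the earlier theorem. The result carries over to private costs with any joint distribution.

Second, we show that the constants are exact (Theorem 5.1). With three or more vendors, a guarantee for all such games requires a shortage penalty. The required penalty grows linearly in $n$ for correlated demands and like $\sqrt n$ for independent demands. It stays bounded for independent uniform demands. In that case we also characterize the substitution networks that need no penalty.

Third, we treat independent log-concave demand on the action sets that remain after dominated understocking is deleted (Theorem 6.1). The Gaussian duopoly of Köck et al., truncated to $[0,1]$, is not monotone on the unit square. It becomes strictly monotone after this deletion.

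## 2. Related Literature

### 2.1. Newsvendor Models

Parlar (1988) introduced the two-vendor spillover game and proved that its equilibrium is unique. Lippman & McCardle (1997) studied related rules for splitting demand, and Güler et al. (2018) added private costs. We use the $n$-vendor spillover rule of Netessine & Rudi (2003), who obtain uniqueness from a contraction argument for best responses. Contraction does not imply monotonicity of the gradient.

The closest result is that of Köck et al. (2026), described above. Jordan et al. (2024) establish strong monotonicity in a different, parametric multi-retailer model, where the demand distribution is specified directly as a function of the rivals' stock.

### 2.2. Equilibrium Learning

Strict monotonicity, and the test for it through the Jacobian, go back to Rosen (1965). Ui (2016) developed the Bayesian version, and Parise & Ozdaglar (2019) compare monotonicity with weaker Jacobian conditions in network games. For the consequences for learning, see Facchinei & Pang (2003) and Mertikopoulos & Zhou (2019). Monotonicity fails in standard auctions (Bichler et al., 2025) and in Bayesian Bertrand competition (Bichler & Hoehener, 2026).

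For independent demands we use two results from probability and convex geometry. They are the convolution inequality of Rogozin (1987) and the solution by Aliev (2021) of a cube-slicing conjecture of Bárány and Frankl. Combining Rogozin's inequality with a slicing bound is a known device (Bobkov & Chistyakov, 2014).

## 3. The Competitive Newsvendor Model

### 3.1. Setup and Market Structure

There are $n\ge2$ vendors. Vendor $i$ chooses a stock $y_i\in K_i=[\underline y_i,\bar y_i]$, where $0\le\underline y_i<\bar y_i<\infty$, and we write $K=\prod_iK_i$. Demands $X=(X_1,\dots,X_n)$ are then realized. A fraction $a_{ji}\ge0$ of vendor $j$'s unmet original demand moves to vendor $i$, where $a_{jj}=0$ and $\sum_ia_{ji}\le1$. The spillover received by $i$ is

$$Z_i=\sum_ja_{ji}(X_j-y_j)^+ .$$

We say that $j$ *feeds* $i$ if $a_{ji}>0$, and we let $N_i$ be the set of vendors that feed $i$. Vendor $j$ is a *relay* if there are distinct vendors $k$ and $i$ such that $k$ feeds $j$ and $j$ feeds $i$. A duopoly has no relay.

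### 3.2. Profit Structure and Economic Assumptions

Vendor $i$ has price $s_i$, unit cost $c_i$ and salvage value $q_i$, with $s_i>c_i>q_i$. It pays a penalty $p_i\ge0$ per unit of unmet original demand. Its expected profit is

$$J_i(y)=\mathbb E\big[s_i\min(y_i,X_i+Z_i)+q_i(y_i-X_i-Z_i)^+-p_i(X_i-y_i)^+\big]-c_iy_i .$$

**Assumption 3.1 (Regularity).** Demand has finite mean and a Borel density $\phi:\mathbb R^n\to[0,\infty)$ that is positive on $\prod_j(0,\bar y_j)$. Each marginal $f_j(x_j)=\int\phi\,dx_{-j}$ is bounded on $K_j$. For independent demands we take $\phi=\prod_jf_j$ pointwise.

**Assumption 3.2 (Bounded rise).** There are constants $R_j\ge1$ such that
$$\phi(x+te_j)\le R_j\,\phi(x)\qquad\text{whenever }t\ge0\text{ and }x_j\in K_j .$$

For independent demands this says that $f_j(x')\le R_jf_j(x)$ for $x\in K_j$ and $x'\ge x$. Uniform, exponential and other nonincreasing densities on $[0,\infty)$ have $R_j=1$.

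Let $F_i$ be the distribution function of $X_i$. Put $m_i=s_i-q_i$ and $H_i(y)=\mathbb P(X_i+Z_i\le y_i)$. The profit $J_i$ is concave in $y_i$, with marginal profit

$$I_i(y)=s_i+p_i-c_i-m_iH_i(y)-p_iF_i(y_i).\tag{1}$$

Define
$$\Gamma(y,y')=-\langle I(y)-I(y'),\,y-y'\rangle .$$
The game is *monotone* if $\Gamma\ge0$ on $K\times K$. It is *strictly monotone* if $\Gamma(y,y')>0$ for all $y\ne y'$ in $K$. Costs cancel in $\Gamma$. A *reweighting* multiplies each $J_i$ by a positive constant, as in Rosen (1965).

## 4. Strict Monotonicity

Let $u_d$ be the density of a sum of $d$ independent uniform variables on $[0,1]$, and set
$$C_d=d\,u_d(d/2).$$
Thus $C_1=1$, $C_2=2$, $C_3=9/4$ and $C_4=8/3$. As $d\to\infty$, $C_d\sim\sqrt{6d/\pi}$ (see Aliev, 2021).

Our condition uses two constants per vendor. The first measures how much spillover vendor $i$ can concentrate. Fix an integer $d_i\ge\max(1,|N_i|)$, and let $\kappa_i$ be any of the following values that applies:

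- **(a)** $\kappa_i=d_i$, for any demand;
- **(b)** $\kappa_i=C_{d_i}$, if demands are independent;
- **(c)** $\kappa_i=2S_i$, if demands are independent and nonnegative, and $f_i(x)\le S_if_i(x')$ for all $x,x'\in[0,\bar y_i]$.

The second measures how much of vendor $j$'s own curvature is protected from incoming spillover. Put $\gamma_j=1$ if $j$ is not a relay. For a relay put $\gamma_j=0$, or, if demands are independent,
$$\gamma_j=\min_{i:\,a_{ji}>0}\ \prod_{k\in N_j\setminus\{i\}}F_k(\underline y_k).$$

**Theorem 4.1 (Strict monotonicity).** *Under Assumptions 3.1 and 3.2, suppose that every vendor $j$ satisfies*
$$R_j\sum_ia_{ji}\,\kappa_i\,m_i\ \le\ 4\,(p_j+\gamma_jm_j).\tag{2}$$
*Then $I$ is Lipschitz on $K$ and the game is strictly monotone.*

The proof is in Appendix A. It completes one square for each receiver of spillover and charges the remainder to the vendors that feed it. Inequality (2) says that each vendor can pay these charges.

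For a duopoly, (2) reads $a_{ji}R_jm_i\le4(m_j+p_j)$, even when demands are correlated. In the setting of Köck et al. (2026) it becomes $s-q\le4(s-q+p)$, which always holds.

Under the hypotheses of Theorem 4.1, the Nash equilibrium exists and is unique (Rosen, 1965). The extragradient method with a small constant step converges to it (Facchinei & Pang, 2003).

Slack in the penalty gives more. Suppose that (2) still holds after all penalties are lowered by some $\eta\in(0,\min_jp_j]$, and that $f_j\ge\mu>0$ on each $K_j$. The separable last term of (1) then gives strong monotonicity, $\Gamma(y,y')\ge\eta\mu\|y-y'\|_2^2$.

For the Bayesian game, let the costs be random and independent of demand, with any joint distribution. Each vendor observes a signal that includes its own cost. A strategy is a measurable map from signals to $K_i$.

**Corollary 4.2.** *Under the hypotheses of Theorem 4.1, the Bayesian game is ex-post and ex-ante strictly monotone.*

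*Proof.* The function $\Gamma$ does not depend on the costs, so Theorem 4.1 applies in every state. Taking expectations, as in Ui (2016) and Köck et al. (2026), gives $\mathbb E\,\Gamma(y,y')>0$ for any two strategy profiles that differ with positive probability. ∎

## 5. Exact Thresholds

In this section all vendors share the parameters $s$, $q$ and $p$, and we write $m=s-q$.

**Theorem 5.1 (Exact thresholds).** *Fix $a\in(0,1]$ and $R\ge1$. Consider the games that satisfy Assumptions 3.1 and 3.2 with $R_j=R$ and $\sum_ia_{ji}\le a$ for all $j$. In each class below, every game is strictly monotone if and only if $p/(s-q)$ is at least the stated threshold.*

| | Class | Threshold |
|---|---|---|
| (i) | $n=2$, with or without independence | $aR/4-1$ |
| (ii) | fixed $n\ge3$, arbitrary dependence | $aR\,(n-1)/4$ |
| (iii) | fixed $n\ge3$, independent demands | $aR\,C_{n-1}/4$ |
| (iv) | all $n$, independent uniform demands on $[0,1]$, $K=[0,1]^n$ | $a/2$ |

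*Below the threshold, the class contains a game that is not monotone.*

The proofs for this section are in Appendix B. For example, take $a=1$ and independent nonincreasing densities. Two vendors need no penalty. The thresholds for three, four and five vendors are $1/2$, $9/16$ and $2/3$.

The role of relays is clearest when there is no penalty.

**Proposition 5.2.** *Let $p=0$ and $K=[0,1]^n$, and let demands be independent and uniform on $[0,1]$. The game is strictly monotone if and only if it has no relay. If it has a relay, no reweighting of it is monotone.*

In particular, the theorem of Köck et al. is false as it stands for three vendors that all feed each other.

The extremal games in Theorem 5.1 are asymmetric. The growth in part (iii) is nevertheless present in symmetric markets, and reweighting does not remove it.

**Proposition 5.3.** *There is a constant $\varepsilon>0$ such that the following holds for all large even $n$. Let $K=[0,1]^n$ and $a_{ji}=1/(n-1)$ for $j\ne i$. Let demands be independent with the common nonincreasing density $\frac n2\mathbf 1_{[0,1/n]}+\frac12\mathbf 1_{[0,1]}$. If $p/(s-q)\le\varepsilon\sqrt n$, then no reweighting of the game is monotone.*

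## 6. Log-Concave Demand

A bell-shaped density can rise by a large factor, but mostly at stock levels that no vendor would choose. Let
$$\rho_j=\frac{s_j+p_j-c_j}{s_j+p_j-q_j}$$
be the critical ratio of vendor $j$. Since $H_j\le F_j$, equation (1) gives $I_j(y)\ge(m_j+p_j)(\rho_j-F_j(y_j))$. Hence any stock $y_j<\bar y_j$ with $F_j(y_j)<\rho_j$ is strictly dominated. We now assume that these stocks have been deleted.

We also assume that $f_j/F_j$ is nonincreasing where $F_j>0$. This holds for all log-concave densities, and for lognormal, gamma and Weibull demand (Bagnoli & Bergstrom, 2005).

**Theorem 6.1.** *Let demands be independent and satisfy Assumption 3.1. For each $j$, let $f_j/F_j$ be nonincreasing where $F_j>0$, and let $F_j(\underline y_j)\ge\rho_j$.*

1. *A duopoly is strictly monotone if*
$$a_{ji}(s_i-q_i)\le4(s_j+p_j-c_j)\qquad\text{for }\{i,j\}=\{1,2\}.\tag{3}$$
2. *For any parameters that violate (3), there are log-concave densities and action sets that meet the hypotheses and for which the duopoly is not monotone.*
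3. *For $n\ge3$ vendors with common $s,c,q,p$ and $\sum_ia_{ji}\le a$, the game is strictly monotone if $aC_{n-1}\le4\rho\,\big(p/(s-q)+\rho^{\,n-2}\big)$.*

The proof is in Appendix C. With a common price, $p=q=0$ and perfect substitution, condition (3) is $c_j\le3s/4$. Part 3 covers every three-vendor network without a penalty once $\rho\ge1/\sqrt2$.

The Gaussian experiments of Köck et al. (2026) use $s=1$, $p=q=0$ and costs up to $0.8$. We read their demand as normal with mean $0.5$ and standard deviation $0.15$, truncated to $[0,1]$.

**Proposition 6.2.** *With this demand and perfect substitution, the duopoly is not monotone on $[0,1]^2$. It is strictly monotone on $[0.26,1]^2$, and every stock below $0.26$ is strictly dominated at all costs up to $0.8$.*

By Corollary 4.2, the Bayesian version is also strictly monotone on $[0.26,1]^2$.

## 7. Conclusion

Strict monotonicity of the newsvendor duopoly does not depend on uniform demand. With common prices, it holds for regular densities that rise by at most a factor of four, and this factor is optimal under perfect substitution without a penalty. With more vendors, relays can destroy monotonicity, and Theorem 5.1 gives the exact penalty that rules this out.

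The thresholds are exact for classes of games. For a single game, condition (2) is sufficient and need not be necessary. A failure of monotonicity also does not imply that learning fails, and we prove no guarantee for deep reinforcement learning methods. An exact penalty threshold for each fixed substitution network remains open.

## Impact Statement

This work is theoretical. It may help determine when convergence guarantees for monotone games apply to automated inventory systems.

## A. Strict Monotonicity

For $y\in K$, regard $Z_i$ as a function of $x_{-i}$, and define
$$h_i(y)=\int\phi(y_i-Z_i,\,x_{-i})\,dx_{-i},\qquad g_{ji}(y)=\int_{\{x_i\le y_i\}}\phi(y_j,\,x_{-j})\,dx_{-j}.$$
We use three parts of the first integral:

- $h_{ij}$ is the part over $\{x_j>y_j\}$;
- $h_i^0$ is the part over $\{x_k\le y_k\text{ for all }k\in N_i\}$, where $Z_i=0$;
- $h_i^+$ is the part over the complement of the last set.

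Thus $h_i=h_i^0+h_i^+$, and $h_{ij}\le h_i^+$ for $j\in N_i$. For $\Delta\in\mathbb R^n$, put $w_i=\sum_ja_{ji}h_{ij}\Delta_j$ and
$$Q(y;\Delta)=\sum_i\Big[\big(m_ih_i+p_if_i(y_i)\big)\Delta_i^2+m_i\Delta_iw_i\Big].$$

### Proof of Theorem 4.1

Let $\Delta\ne0$ be the difference of two profiles in $K$. By Lemma A.1 below, $I$ is Lipschitz, and it suffices to show that $Q(y;\Delta)>0$ at every point $y$ strictly between the two profiles.

Write $Q=\sum_iT_i+\sum_jD_j\Delta_j^2$, where
$$T_i=m_i\Big[h_i^+\Delta_i^2+\Delta_iw_i+\frac{\kappa_i}4\sum_ja_{ji}R_jg_{ji}\Delta_j^2\Big],$$
$$D_j=m_jh_j^0+p_jf_j(y_j)-\frac{R_j}4\sum_ia_{ji}\kappa_im_i\,g_{ji}.$$

**Step 1: $T_i\ge0$.** If $h_i^+=0$, then $w_i=0$ and the claim is clear. Otherwise Lemma A.2 gives
$$T_i\ge m_ih_i^+\Big(\Delta_i+\frac{w_i}{2h_i^+}\Big)^2.\tag{4}$$

**Step 2: $D_j\ge0$.** Suppose that $j$ feeds $i$. The part of $h_j^0$ over $\{x_i\le y_i\}$ satisfies
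$$\int_{\{x_k\le y_k\text{ for all }k\in N_j\cup\{i\}\}}\phi(y_j,x_{-j})\,dx_{-j}\ \ge\ \gamma_jg_{ji}.\tag{5}$$
Indeed, if $j$ is not a relay, then $N_j\subseteq\{i\}$ and the integral equals $g_{ji}$. Under independence it equals $g_{ji}\prod_{k\in N_j\setminus\{i\}}F_k(y_k)$. In the remaining case $\gamma_j=0$.

Let $G_j$ be the largest $g_{ji}$ over the vendors $i$ fed by $j$, with $G_j=0$ if there are none. Then $f_j(y_j)\ge G_j$. By (2) and (5),
$$D_j\ge m_j(h_j^0-\gamma_jG_j)\ge0.\tag{6}$$

**Step 3: strictness.** Call vendor $k$ *moving* if $\Delta_k\ne0$. Every moving vendor has $0<y_k<\bar y_k$. We first note that
$$h_j>0\ \text{ and }\ h_{jk}>0\qquad\text{for moving }j\text{ and moving }k\ne j.\tag{7}$$
To see this, restrict the integral to $x_l\in(0,\epsilon)$ for all $l\ne j$. For $h_{jk}$, use $x_k\in(y_k,y_k+\epsilon)$ in coordinate $k$ instead. Then $0\le Z_j\le n\epsilon$, so for small $\epsilon$ the integrand is positive by Assumption 3.1.

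Since $\sum_j\sum_ka_{kj}|\Delta_k|\le\sum_k|\Delta_k|$, some vendor $j$ satisfies
$$|\Delta_j|>\tfrac12\sum_ka_{kj}|\Delta_k| .$$
This vendor is moving. If $h_j^+>0$, then $|w_j|<2h_j^+|\Delta_j|$, and (4) gives $T_j>0$.

Now suppose that $h_j^+=0$. By (7), $h_j^0=h_j>0$ and no moving vendor feeds $j$. If $G_j=0$, then (6) gives $D_j>0$. Otherwise choose a vendor $i$ fed by $j$ with $g_{ji}=G_j>0$. There are two cases.

*Case 1: $i$ is not moving.* Then $T_i\ge\frac14m_i\kappa_ia_{ji}R_jg_{ji}\Delta_j^2>0$.

*Case 2: $i$ is moving.* Since $h_j^+=0$, the part of $h_j^0$ over $\{x_i>y_i\}$ equals $h_{ji}$, which is positive by (7). Together with (5), this gives $h_j^0>\gamma_jG_j$. Hence $D_j>0$.

In every case $Q(y;\Delta)>0$. ∎

It remains to prove the two lemmas used above, and a density bound on which the second one depends.

**Lemma A.1 (Integral formula).** *Under Assumptions 3.1 and 3.2, for $y\in K$ and $j\in N_i$,*
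$$a_{ji}h_{ij}(y)\le R_jg_{ji}(y).\tag{8}$$
*The map $I$ is Lipschitz on $K$. For $y,y'\in K$ and $\Delta=y-y'$,*
$$\Gamma(y,y')=\int_0^1Q(y'+t\Delta;\Delta)\,dt.\tag{9}$$

*Proof.* Write $Z_i=Z'+a_{ji}(x_j-y_j)^+$, where $Z'\ge0$ does not depend on $x_j$. For $x_j>y_j$, Assumption 3.2 bounds the integrand of $h_{ij}$ by $R_j$ times the value of $\phi$ with its $j$-th argument lowered to $y_j$. Now substitute $x_i=y_i-Z'-a_{ji}(x_j-y_j)$ for the integration variable $x_j$. This gives
$$a_{ji}h_{ij}\le R_j\int_{\{x_i<y_i-Z'\}}\phi(y_j,x_{-j})\,dx_{-j}\le R_jg_{ji}.$$
Since $g_{ji}\le f_j(y_j)$ and $h_i\le f_i(y_i)+\sum_{j\in N_i}h_{ij}$, the function $h_i$ is bounded on $K$.

Let $y(t)=y'+t\Delta$. For fixed $x_{-i}$, the function
$$\tau(t)=y_i(t)-\sum_ja_{ji}(x_j-y_j(t))^+$$
is piecewise affine, with slope $\Delta_i+\sum_ja_{ji}\mathbf 1\{x_j>y_j(t)\}\Delta_j$. For almost every $x_{-i}$, substitution on each affine piece gives
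$$\int_{\tau(0)}^{\tau(1)}\phi(u,x_{-i})\,du=\int_0^1\phi(\tau(t),x_{-i})\,\tau'(t)\,dt .$$
Integrate over $x_{-i}$. Fubini's theorem applies because $h_i$ is bounded, and we obtain
$$H_i(y)-H_i(y')=\int_0^1(h_i\Delta_i+w_i)(y(t))\,dt.$$
With (1), this proves the Lipschitz property and (9). ∎

**Lemma A.2 (Spillover inequality).** *Under Assumptions 3.1 and 3.2, for each admissible choice of $\kappa_i$, all $y\in K$ and all $\Delta\in\mathbb R^n$,*
$$w_i^2\le\kappa_i\,h_i^+\sum_ja_{ji}R_jg_{ji}\Delta_j^2 .$$

*Proof.* For choice (a), apply the Cauchy–Schwarz inequality, then $h_{ij}\le h_i^+$ and (8):
$$w_i^2\le d_i\sum_j(a_{ji}h_{ij})^2\Delta_j^2\le d_ih_i^+\sum_ja_{ji}R_jg_{ji}\Delta_j^2 .$$

Now let demands be independent. Let $B=\{j\in N_i:X_j>y_j\}$ be the random set of feeders that stock out, and put $h(B)=\mathbb E[f_i(y_i-Z_i)\mid B]$. Then
$$h_i^+=\mathbb E\big[h(B)\mathbf 1\{B\ne\emptyset\}\big],\qquad w_i=\mathbb E\Big[h(B)\sum_{j\in B}a_{ji}\Delta_j\Big].$$

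Put $\theta_j=\mathbb P(X_j>y_j)$. Feeders with $\theta_j=0$ can be ignored. For the others, Assumption 3.2 gives $f_j(y_j)>0$, and we set
$$\ell_j=\frac{a_{ji}\theta_j}{R_jf_j(y_j)},\qquad L_B=\sum_{j\in B}\ell_j .$$
Given $B$, the spillover $Z_i$ is the sum of the independent positive variables $V_j=a_{ji}(X_j-y_j)$, $j\in B$. By Assumption 3.2, the conditional density of $V_j$ is at most $1/\ell_j$. We claim that
$$h(B)\,L_B\le\kappa_iF_i(y_i)\qquad\text{for }B\ne\emptyset.\tag{10}$$

For choice (b), Lemma A.3 bounds the conditional density of $Z_i$ by $C_{d_i}/L_B$. Hence
$$h(B)\le\frac{C_{d_i}}{L_B}\int_0^\infty f_i(y_i-v)\,dv=\frac{C_{d_i}F_i(y_i)}{L_B}.$$

For choice (c), let $M$ be the supremum of $f_i$ on $[0,\bar y_i]$. Then $h(B)\le M\,\mathbb P(Z_i\le y_i\mid B)$ and $My_i\le S_iF_i(y_i)$. Each $V_j$ stochastically dominates the uniform distribution on $[0,\ell_j]$. A sum of independent uniform variables of these lengths has a symmetric unimodal density on $[0,L_B]$. Its distribution function is therefore convex on $[0,L_B/2]$ and equals $1/2$ at $L_B/2$. So $\mathbb P(Z_i\le y_i\mid B)\le y_i/L_B$ if $y_i\le L_B/2$. Otherwise this probability is at most $1\le2y_i/L_B$. This proves (10).

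Apply the Cauchy–Schwarz inequality first to the expectation and then to the sum over $B$. With (10), we obtain
$$w_i^2\le h_i^+\,\mathbb E\Big[h(B)\Big(\sum_{j\in B}a_{ji}\Delta_j\Big)^2\Big]\le h_i^+\,\mathbb E\Big[h(B)L_B\sum_{j\in B}\frac{a_{ji}^2\Delta_j^2}{\ell_j}\Big]\le\kappa_ih_i^+F_i(y_i)\sum_ja_{ji}R_jf_j(y_j)\Delta_j^2 .$$
Under independence, $F_i(y_i)f_j(y_j)=g_{ji}$, which completes the proof. ∎

**Lemma A.3 (Density of a sum).** *Let $1\le k\le d$, and let $V_1,\dots,V_k$ be independent with densities at most $1/\ell_1,\dots,1/\ell_k$. The density of their sum is at most $C_d/\sum_j\ell_j$ almost everywhere.*

*Proof.* The case $d=1$ is trivial. For $d\ge2$ we use two published results.

- **Rogozin (1987).** The essential supremum of the density of a sum of independent variables with bounded densities does not decrease when each summand is replaced by a uniform variable whose density has the same essential supremum.
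- **Aliev (2021, Theorem 1).** For the cube $\square=[-\frac12,\frac12]^d$ and every nonzero $\ell\in\mathbb R^d$,
$$\frac{\|\ell\|_1}{\|\ell\|_2}\operatorname{vol}_{d-1}(\square\cap\ell^\perp)\le\sqrt d\,\operatorname{vol}_{d-1}\big(\square\cap(1,\dots,1)^\perp\big).$$

The right side of Aliev's inequality equals $C_d$. Increase each $\ell_j$ until $1/\ell_j$ is the essential supremum of the density of $V_j$, which only strengthens the claim. Pad $\ell$ with zeros to length $d$.

By Rogozin's theorem we may replace the sum by $\langle\ell,U\rangle$, where $U$ is uniform on $\square$. The density of this variable is even and log-concave. Its maximum is therefore its value at zero, which is $\operatorname{vol}_{d-1}(\square\cap\ell^\perp)/\|\ell\|_2$. By Aliev's theorem, this is at most $C_d/\|\ell\|_1$. ∎

## B. Exact Thresholds

### Proof of Theorem 5.1

Sufficiency follows from Theorem 4.1. In (i), take $\kappa_i=\gamma_j=1$. In the other parts use $\gamma_j\ge0$, with $\kappa_i=n-1$ in (ii) and $\kappa_i=C_{n-1}$ in (iii). In (iv), take $R_j=S_i=1$ and $\kappa_i=2$.

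**Necessity in (i)–(iii).** Put $d=n-1$. Let $\chi=1$ if $n=2$, and $\chi=0$ otherwise. Let $\Omega$ be the cube $[0,1]^d$ in (i) and (iii), and the simplex $\{x\ge0:\sum_jx_j\le1\}$ in (ii). Let $\psi_0$ be the uniform density on $\Omega$. Let $\lambda$ be the maximum of its one-dimensional marginals, and let $\sigma$ be the density of the coordinate sum.

For the cube, $\lambda=1$ and $d\sigma(d/2)/\lambda=C_d$. For the simplex, $\lambda=d$ and $d\sigma(v)/\lambda=dv^{d-1}$ for $0<v<1$. Suppose that $p/m$ is below the threshold. Taking $v=d/2$ for the cube, or $v$ close to $1$ for the simplex, we get
$$p+\chi m<\frac{maR}4\cdot\frac{d\,\sigma(v)}\lambda.\tag{11}$$

*The game.* Fix a small $\delta>0$. Let $r(x)=1/R$ for $x\le\delta$, and $r(x)=1$ otherwise. Vendors $1,\dots,d$ have action set $[0,1]$ and joint demand density
$$\psi_\delta(x)=\zeta_\delta\big(\psi_0(x)+\delta\mathbf 1_{[0,1]^d}(x)\big)\prod_{j=1}^dr(x_j).$$
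The normalizing constant $\zeta_\delta$ tends to $1$ as $\delta\to0$. For the cube, $\psi_\delta$ is a product density. Vendor $n$ has action set $[0,n]$ and an independent demand with density
$$f_n=\tfrac{1-\delta}\delta\mathbf 1_{[0,\delta]}+\tfrac\delta n\mathbf 1_{[0,n]}.$$
Assumptions 3.1 and 3.2 hold with $R_j=R$.

Each vendor $j\le d$ sends the fraction $a'=(1-\delta)a$ to vendor $n$. If $d\ge2$, it also sends the fraction $\delta a$ to its successor in a cyclic order on $\{1,\dots,d\}$. There is no other spillover.

Let
$$b=a'd/2,\qquad y'=(0,\dots,0,a'v),\qquad\Delta=(1,\dots,1,-b),\qquad y=y'+t\Delta .$$
We first let $t\downarrow0$ with $\delta$ fixed.

*Vendors $j\le d$.* Here $H_j(y')=F_j(0)=0$. For $t\le\delta$,
$$H_j(y)\le F_j(t)\le\Lambda_\delta t,\qquad\text{where }\Lambda_\delta=\zeta_\delta(\lambda+\delta)/R .$$
If $d\ge2$ and $k$ is the predecessor of $j$, then also
$$H_j(y)\le\mathbb P\big(X_j\le t,\ X_k\le t+t/(\delta a)\big)=O(t^2),$$
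because $\psi_\delta$ is bounded.

*Vendor $n$.* Let $W=X_n+a'\sum_{j\le d}X_j$. Its density $\omega_\delta$ is continuous, being the convolution of a bounded density with an integrable one. We have $H_n(y')=\mathbb P(W\le a'v)$ and
$$H_n(y)=\mathbb P\Big(X_n+a'\sum_{j\le d}(X_j-t)^+\le a'v-bt\Big)=\mathbb P(W\le a'v+bt)+O(t^2).$$
Indeed, the two events differ only if some $X_j<t$ and, in addition, $X_n$ lies in an interval of length at most $a'dt$ determined by the other demands. Also, $f_n=\delta/n$ near $a'v$. Therefore
$$\limsup_{t\downarrow0}\frac{\Gamma(y,y')}{t^2}\le d(p+\chi m)\Lambda_\delta+\frac{pb^2\delta}n-mb^2\omega_\delta(a'v).\tag{12}$$

*The limit $\delta\to0$.* Let
$$\sigma_\delta(v')=\int\psi_\delta\Big(x_1,\dots,x_{d-1},v'-\sum_{j<d}x_j\Big)\,dx_1\cdots dx_{d-1}$$
be the density of $\sum_{j\le d}X_j$. Keeping only the first term of $f_n$ gives
$$\omega_\delta(a'v)\ge\frac1a\int_0^1\sigma_\delta(v-\delta u/a')\,du .$$
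As $\delta\to0$, $\psi_\delta\to\psi_0$ uniformly on compact subsets of the interior of $\Omega$. Fatou's lemma then gives $\liminf\omega_\delta(a'v)\ge\sigma(v)/a$. So the upper limit of the right side of (12) is at most
$$\frac{d(p+\chi m)\lambda}R-\frac{mad^2\sigma(v)}4,$$
which is negative by (11). Hence $\Gamma(y,y')<0$ for suitable small $\delta$ and $t$.

**Necessity in (iv).** For independent uniform demands and $y\in[0,1]^n$,
$$h_i=\mathbb P(Z_i\le y_i),\qquad h_{ij}=\mathbb P(Z_i\le y_i,\ X_j>y_j).\tag{13}$$
These functions are continuous wherever $y_i>0$, since $Z_i$ has no positive atom. By (9), it suffices to find an interior point $y$ and a vector $\Delta$ with $Q(y;\Delta)<0$.

Suppose that $p/m<a/2$, and make the following choices in order.

- Choose $\beta>0$ with $p/m<\beta^2<a/2$.
- Choose an integer $r$ so large that $\theta=2\beta/(a\sqrt r)$ satisfies $2\beta^2/a<1-\theta$.
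- Choose an integer $r_0$ with $ar_0\theta^2/2>1$.
- Choose $M$ with $p\sum_{k=0}^M\beta^{2k}<m\sum_{k=1}^M\beta^{2k}$. This is possible because $p<m\beta^2$ and $\beta<1$.

Arrange the vendors in layers $-1,0,\dots,M$. The layer sizes are $n_k=\nu r^{M-k}$ for $k\ge0$ and $n_{-1}=r_0n_0$, where $\nu$ is a large integer. Every vendor in layer $k-1$ sends the fraction $a/n_k$ to every vendor in layer $k$. Let all stocks equal $1-\theta$, so that $\mathbb E(X_j-y_j)^+=\theta^2/2$.

Let $\nu\to\infty$ and apply the law of large numbers. In layer $0$, the spillover tends to $ar_0\theta^2/2>1$, so $h_i\to0$. In layers $k\ge1$, it tends to $ar\theta^2/2=2\beta^2/a<1-\theta$. There $h_i\to1$, and $h_{ij}\to\theta$ for $j\in N_i$.

Set $\Delta_i=0$ in layer $-1$, and $\Delta_i=(-\beta)^k/\sqrt{n_k}$ in layer $k\ge0$. In layer $0$ we have $w_i=0$. Summed over a layer $k\ge1$,
$$\sum_ih_i\Delta_i^2\to\beta^{2k},\qquad\sum_i\Delta_iw_i\to-a\theta\sqrt r\,\beta^{2k-1}=-2\beta^{2k}.$$
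Consequently
$$Q(y;\Delta)\to p\sum_{k=0}^M\beta^{2k}-m\sum_{k=1}^M\beta^{2k}<0 .$$
The game is therefore not monotone for large $\nu$. ∎

### Proof of Proposition 5.2

If there is no relay, (2) holds with $R_j=\gamma_j=1$ and $\kappa_i=2$.

Now suppose that $k$ feeds $j$ and $j$ feeds $i$, with $k\ne i$. A reweighting only changes the positive numbers $m_l$, so we allow these to be arbitrary. Put $b=a_{ji}/2$ and $\Delta=e_j-be_i$. Consider the profiles with $y_k=0$, $y_j=t$, $y_i=\frac12-bt$, and all other stocks equal to $1$.

Let $t\downarrow0$. By (13),
$$h_{ji}\le h_j\le\mathbb P(a_{kj}X_k\le t)\to0,$$
while $h_i$ and $h_{ij}$ tend to a common limit $h>0$. Hence
$$Q=m_j(h_j-ba_{ij}h_{ji})+m_i(b^2h_i-2b^2h_{ij})\to-m_ib^2h<0 .$$
By (9), the reweighted game is not monotone. ∎

### Proof of Proposition 5.3

By symmetry, if one weight vector makes the game monotone, then so does each of its permutations, and so does their sum. It therefore suffices to treat the unweighted game.

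Let $F$ be the common distribution function. Put $t_0=128/\sqrt n$, and take $n$ large. For $u\in[1/n,1]$ we have $\mathbb E(X_j-u)^+=(1-u)^2/4$. At every profile, $\operatorname{Var}Z_i\le1/(2n)$.

For $|t|\le t_0$, let half of the vendors stock $\frac12+t$. Let the other half, the *low* vendors, stock $z-t/16$. The mean spillover to a low vendor is
$$\mu(t)=\frac{n/2}{n-1}\cdot\frac{(\frac12-t)^2}4+\frac{n/2-1}{n-1}\cdot\frac{(1-z+t/16)^2}4 .$$
By the intermediate value theorem, we can choose $z\in[\frac1{32},\frac14]$ with $z=\mu(0)$. Moreover,
$$\frac d{dt}\Big(z-\frac t{16}-\mu(t)\Big)\ge-\frac1{16}+\frac18-\frac t4-\frac1{64}\ge\frac1{32}.$$
A low vendor's stock is thus at least $4/\sqrt n$ below its mean spillover at $t=-t_0$, and at least $4/\sqrt n$ above it at $t=t_0$.

We have $H_i=\mathbb EF(y_i-Z_i)$, $F(0)=0$ and $F(1/n)\ge\frac12$. By Chebyshev's inequality, $H_i\le\frac1{18}$ at $t=-t_0$ and $H_i\ge\frac{17}{36}$ at $t=t_0$. So $H_i$ increases by at least $\frac14$ for each low vendor.

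For any other vendor $j$, $\mathbb EZ_j\le\frac14$, so $\mathbb P(Z_j>\frac38)\le32/n$ at both endpoints. Since $F$ is $\frac12$-Lipschitz on $[1/n,\infty)$, $H_j$ changes by $O(t_0)$. For every vendor, $F$ evaluated at its own stock also changes by $O(t_0)$.

The two endpoint profiles therefore satisfy
$$\Gamma\le nt_0\Big[O\big((m+p)t_0\big)-\frac m{64}\Big],$$
with an absolute implied constant. This is negative when $n$ is large, $\varepsilon$ is small and $p/m\le\varepsilon\sqrt n$. ∎

## C. Log-Concave Demand

### Proof of Theorem 6.1

For $x\in K_j$ and $x'\ge x$,
$$f_j(x')\le f_j(x)\,\frac{F_j(x')}{F_j(x)}\le\frac{f_j(x)}{\rho_j}.$$
So Assumption 3.2 holds with $R_j=1/\rho_j$.

For part 1, take $\kappa_i=\gamma_j=1$. Since $\rho_j(m_j+p_j)=s_j+p_j-c_j$, condition (2) becomes (3). For part 3, take $\kappa_i=C_{n-1}$ and use $\gamma_j\ge\rho^{\,n-2}$.

For part 2, suppose without loss of generality that $a_{12}m_2>4\rho_1(m_1+p_1)$. Let $f_1(u)=e^u/(e^L-1)$ on $[0,L]$. Define $x$ by $F_1(x)=\rho_1$, and take $K_1=[x,L]$. As $L\to\infty$, $f_1(L)/f_1(x)\to1/\rho_1$. So for large $L$ there is $x'\in(x,L)$ with
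$$a_{12}m_2f_1(x')>4(m_1+p_1)f_1(x).\tag{14}$$

Let $K_2\subset(0,\infty)$ be a compact interval with $z=a_{12}(x'-x)$ in its interior. Let $X_2$ be exponential with mean $\delta$. For small $\delta$, all hypotheses of the theorem hold. As $\delta\to0$, the map $-I$ converges pointwise on $K$, up to an additive constant, to
$$y\mapsto\big((m_1+p_1)F_1(y_1),\ \ m_2F_1(y_1+y_2/a_{12})\big).$$
Take $y'=(x,z)$ and $y=y'+t(1,-a_{12}/2)$. Then
$$\lim_{\delta\to0}\Gamma(y,y')=t^2\Big[(m_1+p_1)f_1(x)-\tfrac14a_{12}m_2f_1(x')\Big]+o(t^2).$$
By (14), this is negative for small $t>0$. Fixing such a $t$ and then a small $\delta$ gives a game that is not monotone. ∎

### Proof of Proposition 6.2

Let $f$ be the truncated normal density and $F$ its distribution function. At $y=(0,1)$ we have $h_1=f(0)<0.011$ and $h_{12}=0$. By the symmetry of $f$ and the Cauchy–Schwarz inequality,
$$h_2=h_{21}=\int_0^1f(1-x)f(x)\,dx=\int_0^1f^2\ge1 .$$
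For $\Delta=(1,-\frac12)$ this gives $Q(y;\Delta)=f(0)-\frac14\int_0^1f^2<0$. Since $f$ is continuous on $[0,1]$, $Q(y+t\Delta;\Delta)$ is continuous at $t=0$. By (9), the game is not monotone on $[0,1]^2$.

On $[0.26,1]^2$, Assumption 3.2 holds with $R_j=f(0.5)/f(0.26)=e^{1.28}<4$. Theorem 4.1 then gives strict monotonicity.

Finally, $F(0.26)<0.06$, while $\rho_j=1-c_j\ge0.2$. So $I_j>0$ whenever $y_j\le0.26$, and every smaller stock is strictly dominated by $0.26$. ∎
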